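# CSMA with Multi-Packet Reception without the Independence Assumption: Steady-State Error Bounds and Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider persistent Carrier Sense Multiple Access (CSMA) with symmetric multi-packet reception (MPR), for $N$ users in finitely many classes with Bernoulli arrivals and infinite buffers. Ashrafi, Feng and Roy showed that the queues become $M/M/1$ queues as $N\to\infty$ if one assumes that they evolve independently. We remove this assumption and determine the error it causes. Suppose that the mean-field equations have a nondegenerate, unsaturated operating point satisfying one of two explicit uniqueness conditions. Then the network is stable for large $N$, and the stationary law of any $k$ queues is within $O(k/N)$ in total variation of that of independent $M/M/1$ queues, uniformly in $1\le k\le N$. Mean delays, which are of order $N$ slots, are predicted to within $O(1)$ slots. For monotone all-or-nothing channels, the order $k/N$ is attained by any $k\ge2$ users of one class. For a family of channels that we call regular, which includes the collision channel, we also locate the range of validity. Along each ray of arrival rates, the error bounds hold below an explicit threshold, and above it the network is transient for large $N$.

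**Keywords:** Inhomogeneous CSMA, Multi-packet Reception, Mean Field Approximation, Propagation of Chaos, Stability Region

## 1. Introduction

A receiver that decodes several overlapping packets can substantially improve a random-access network. Predicting the improvement is difficult when users have buffers, because the service offered to one queue depends on which other queues are empty. A common remedy is to treat the queues as independent.

Ashrafi, Feng and Roy [1] applied this remedy to inhomogeneous CSMA with MPR. Their main result, [1, Theorem 1], describes the large system as a family of $M/M/1$ queues coupled through one scalar equation. Independence is a hypothesis of that theorem. The theorem therefore does not say when the actual network has a steady state, how many queues may be treated as independent, or how accurate the resulting delays are.

This paper addresses these questions for the finite network. Our contributions are the following.

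- We prove the $M/M/1$ description without assuming independence, under uniqueness and nondegeneracy conditions on the scalar equation (Theorem 1). The error for $k$ queues is $O(k/N)$, so any $o(N)$ queues are asymptotically independent. The error in mean delay is $O(1)$ slots.
- For regular channels, we show that these conditions hold throughout the asymptotic stability region, apart from at most one point on each ray (Theorem 2). This region can be strictly smaller than the one proposed in [1].
- We compute the correlation between two queues of one class to leading order. It shows that the rate $k/N$ is optimal for monotone all-or-nothing channels (Theorem 3).

## 2. Related Work

The mean-field analysis of random access with MPR is developed in [1] and in the thesis [2], which derives stability conditions for slotted ALOHA and CSMA. For the collision channel, Bordenave, McDonald and Proutiere [3] identified the asymptotic stability region and obtained steady-state independence of a fixed number of queues. Cecchi *et al.* [4] proved convergence of stationary queue lengths and delays for continuous-time CSMA on a complete interference graph. The limit theorems in [3, 4] carry no rate.

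Errors of order $1/N$ for functions of the empirical measure were obtained by Ying [5] and Gast [6]. They were extended to two-timescale models, including CSMA, in [7], and to heterogeneous finite-state models in [8]. These results assume exponential stability of the limiting dynamics. In our setting the stability of the network must itself be proved, and relaxation is not uniform in the initial state because buffers are infinite.

The order $k/N$ for $k$ particles is due to Lacker [9] for interacting diffusions. It was extended to infinite time horizons by Lacker and Le Flem [10], to Gibbs measures in [11], and to non-pairwise interactions in [12]. The Curie–Weiss model is treated in [13]. These results do not apply here. Our chain is not reversible, several queues jump at once, and the geometric law fails the logarithmic Sobolev inequality on which [10] relies. To our knowledge, no bound of this order was known for buffered random access, even on the collision channel.

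We borrow several ideas. The role of the conditional mean of the interaction given $k$ particles comes from [9]. We use dummy packets as in [14], the Donsker–Varadhan variational formula [15], and the Hoeffding decomposition [16]. Lemma 4 is an $L^1$-contraction argument in the spirit of [17]. Descartes' rule of signs was used for the throughput curve in [1].

## 3. System Model

### 3.1. Network Model

There are $N$ users in $V$ classes. Class $v$ has $N_v=\beta_vN+O(1)$ users, where $\beta_v>0$. Each user has an infinite FIFO buffer. A class-$v$ user receives a packet in each slot with probability $\lambda_v/N$, independently of everything else, and has transmission probability $p_v/N$. The positive constants $\lambda_v,p_v$ are written $\tilde\lambda_v,\tilde p_v$ in [1]. A user subscript on a class parameter refers to that user's class. Put
$$\lambda=\sum_v\beta_v\lambda_v,\qquad \gamma_0=\sum_v\beta_vp_v,\qquad \theta_v=\frac{\lambda_v}{p_v},\qquad\theta=\max_v\theta_v .$$

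### 3.2. Symmetric MPR Model

If $L$ packets are sent, then with probability $q_{j,L}$ a uniformly chosen subset of $j$ of them is decoded. A given packet is thus decoded with probability $r_L=L^{-1}\sum_jjq_{j,L}$. Throughout, $r_1>0$, and $r_L=0$ for $L$ larger than some fixed $M$.

**Definition 1.** The channel is *all-or-nothing* if $q_{j,L}=0$ for $0<j<L$. It is *monotone* if $r_1\ge r_2\ge\cdots$. It is *regular* if it is monotone and
$$r_1\le 2r_2\le\cdots\le(M-1)r_{M-1}.$$

### 3.3. Inhomogeneous Persistent CSMA

Time is divided into *super slots*. At the start of each one, every nonempty user transmits independently with its transmission probability. The super slot lasts one slot if nobody transmits and $\tau\ge1$ slots otherwise. At its end, decoded packets leave and new arrivals become eligible. The case $\tau=1$ is slotted ALOHA.

Let $Q_i(t)$ be the queue length of user $i$ at the start of super slot $t$. For large $N$, the chain $Q(t)$ is irreducible and aperiodic. The network is *stable* if this chain is positive recurrent. The *total delay* of a packet runs from its arrival to its departure. Its *service delay* starts with the first super slot in which it heads the queue.

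## 4. Stability and Delay Analysis of the Finite Network

### 4.1. Accuracy of the Mean-Field Approximation

Suppose that the number of transmitters is Poisson with mean $\gamma$. The mean length of a super slot, and the success probability of one additional packet, are
$$\ell(\gamma)=e^{-\gamma}+\tau(1-e^{-\gamma}),\qquad s(\gamma)=e^{-\gamma}\sum_{L=1}^Mr_L\frac{\gamma^{L-1}}{(L-1)!}.$$
Define
$$g=\frac{s}{\ell},\qquad f(\gamma)=\gamma g(\gamma),\qquad \Phi(\gamma)=\sum_v\beta_v\min\Big\{p_v,\frac{\lambda_v}{g(\gamma)}\Big\}.$$
The function $f$ is the throughput curve of [1]. The value $\Phi(\gamma)$ is the load generated by queues served at rates $p_vg(\gamma)$, allowing some classes to saturate. For a monotone channel, $g$ is nonincreasing.

**Definition 2.** An *operating point* is a number $\gamma_*$ with
$$f(\gamma_*)=\lambda,\qquad f'(\gamma_*)>0,\qquad g(\gamma_*)>\theta .$$
We then set $\mu_v=p_vg(\gamma_*)$ and $\rho_v=\lambda_v/\mu_v<1$.

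We need either of the following conditions.

- **(H1)** $\gamma_*$ is the only root of $f=\lambda$ in $[0,\gamma_0]$. The channel need not be monotone.
- **(H2)** The channel is monotone, and $\gamma_*$ is the only fixed point of $\Phi$.

For a set $K$ of users, let $\nu_K$ be the stationary law of $Q_K=(Q_i)_{i\in K}$. Let $\pi_K$ be the product of the geometric laws $(1-\rho_i)\rho_i^n$, $n\ge0$.

**Theorem 1.** *Let $\gamma_*$ be an operating point satisfying (H1) or (H2). There are constants $C$ and $N_0$ such that the network is stable for $N\ge N_0$, and the following hold in steady state.*

*(a) For every $1\le k\le N$ and every set $K$ of $k$ users,*
$$\|\nu_K-\pi_K\|_{\rm TV}\le\big\|\sqrt{\nu_K}-\sqrt{\pi_K}\big\|_{\ell^2}\le\frac{Ck}{N}.$$

*(b) The mean total delay and mean service delay of a class-$v$ packet, in slots, are*
$$\frac{N}{\mu_v-\lambda_v}+O(1)\qquad\text{and}\qquad\frac N{\mu_v}+O(1).$$

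*(c) With time measured in units of $N$ slots, any fixed number of queues of given classes converge weakly, as processes, to independent stationary $M/M/1$ queues with arrival rates $\lambda_v$ and service rates $\mu_v$.*

*Proof.* See Appendices A and B. ∎

The proof first uses a dissipation inequality for a queue with time-varying rates to obtain stability and to confine the load near $\gamma_*$. The load then fluctuates on the scale $N^{-1/2}$, but its conditional mean given $k$ queues fluctuates only on the scale $\sqrt k/N$. An entropy comparison over a single super slot converts this into (a).

### 4.2. Stability Region

Let $\Omega$ be the set of vectors $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_V)$ such that $g(\gamma)>\theta$ at every fixed point $\gamma$ of $\Phi$. In words, no fixed point has a saturated class.

**Theorem 2.** *Let the channel be regular.*

*(a) If $\boldsymbol\lambda\in\Omega$, there is an operating point satisfying (H2), so Theorem 1 applies.*

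*(b) If $c\boldsymbol\lambda\notin\Omega$ for some $c\in(0,1)$, then the network with arrival vector $\boldsymbol\lambda$ is transient for all large $N$.*

*Proof.* See Appendix C. ∎

At most one point on each ray from the origin is covered by neither part.

In [1, Definition 3], stability is identified with uniqueness of a solution $\boldsymbol\rho\in[0,1]^V$ of the balance equations
$$\lambda_v=\rho_vp_v\,g\Big(\sum_u\beta_up_u\rho_u\Big).$$
That criterion overlooks saturated fixed points.

**Example 1.** Take the collision channel with $\tau=1$, so that $g(\gamma)=e^{-\gamma}$. Let $\beta_1=\beta_2=\frac12$, $(p_1,p_2)=(9,1)$ and $\lambda_1=\lambda_2=0.3$. The roots of $f=\lambda$ are approximately $0.489$ and $1.781$. The first gives $\boldsymbol\rho\approx(0.054,0.489)$ and the second gives $\rho_2>1$, so the admissible solution is unique. However, $g(\gamma_0)=e^{-5}<\theta_v/2$ for both classes. Hence $\boldsymbol\lambda/2\notin\Omega$, and the network is transient for large $N$.

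### 4.3. Optimality of the Error Bound

Let
$$\ell_2(\gamma)=e^{-\gamma}+\tau^2(1-e^{-\gamma}),\qquad s_2(\gamma)=e^{-\gamma}\sum_{L\ge2}\sum_j j(j-1)q_{j,L}\frac{\gamma^{L-2}}{L!}.$$
These are the second moment of the length of a super slot, and the probability that two additional packets are both decoded. With all functions evaluated at $\gamma_*$, put
$$\sigma=\frac{\ell_2}{\ell^2}-\frac{2\tau}{\ell}+\frac{s_2}{s^2}-\frac{2g'}{gs}.$$

**Theorem 3.** *Under the hypotheses of Theorem 1, two distinct users $i,j$ of class $v$ satisfy, in steady state,*
$$N\,\mathbb E\big[(\mathbf 1_{Q_i>0}-\rho_v)(\mathbf 1_{Q_j>0}-\rho_v)\big]\to\sigma J_v,$$
*where $J_v>0$ is given by (15). If $\sigma\neq0$, there is $c>0$ such that, for large $N$, every set $K$ of $k\ge2$ users of one class satisfies*
$$\|\nu_K-\pi_K\|_{\rm TV}\ge ck/N.$$
*For every monotone all-or-nothing channel, $\sigma>0$.*

*Proof.* See Appendix D. ∎

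## 5. Case Studies

**Threshold receivers.** A receiver that decodes everything when at most $M$ packets are sent, and nothing otherwise, is regular and all-or-nothing. All three theorems apply to it, with Theorems 1 and 3 holding for $\boldsymbol\lambda\in\Omega$. The collision channel is the case $M=1$.

**Interference cancellation and compute-and-forward.** Table 1 of [1] lists all-or-nothing success probabilities for successive interference cancellation, compute-and-forward, successive compute-and-forward and joint decoding. Take $M$ to be the last index listed. Each sequence is decreasing, and either $M=2$, or $M=3$ with $r_1=0.98$ and $r_2\ge0.88$. These channels are therefore regular, and the same conclusions hold.

**The bistable region.** Suppose that the channel is regular and the balance equations have two solutions in $(0,1)^V$. This case is called bistable in [1]. Both roots of $f=\lambda$ are simple by Lemma 9, so both solutions persist when $\boldsymbol\lambda$ is slightly reduced. By Theorem 2(a), the reduced vector is outside $\Omega$. By Theorem 2(b), the network has no steady state for large $N$.

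## 6. Conclusions

At an operating point satisfying (H1) or (H2), the $M/M/1$ description of CSMA with MPR has error $O(k/N)$ for $k$ queues. This order is optimal for monotone all-or-nothing channels. For regular channels, the description holds at every load below the asymptotic stability threshold. Our constants depend on the parameters. We do not treat the threshold itself, or non-regular channels for which both (H1) and (H2) fail.

## Appendix A. Preliminary Lemmas

Positive constants $c,C$ do not depend on $N$, $K$ or the state, and may change from line to line. A quantity is *negligible* if it is $O(N^{-m})$ for every $m$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. Put $h=\lceil\ln^2N\rceil$.

We write $\|\cdot\|_m$ for the $L^m$ norm of a random variable or vector. For martingale differences in a Hilbert space and $m\ge2$, Burkholder's inequality [18] gives
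$$\Big\|\max_n\Big\|\sum_{t<n}\xi_t\Big\|\Big\|_m\le C_m\Big(\sum_t\|\xi_t\|_m^2\Big)^{1/2}.\tag{1}$$

### A.1. One super slot

Let $x_{v,n}(t)$ be the fraction of class-$v$ users with at least $n$ packets. Set
$$W_v=\sum_{n\ge1}x_{v,n},\qquad x^*_{v,n}=\rho_v^n,\qquad\Gamma(y)=\sum_v\beta_vp_vy_v .$$
The *load* is $\gamma(t)=\Gamma((x_{v,1}(t))_v)\in[0,\gamma_0]$. Also put $a_v(\gamma)=\lambda_v\ell(\gamma)$ and $b_v(\gamma)=p_vs(\gamma)$. Both are bounded away from zero on $[0,\gamma_0]$.

In each super slot, give every user one transmission coin and $\tau$ arrival coins. Only the first arrival coin is used in an idle super slot. A user is *touched* if one of its coins shows heads. Users are touched independently, each with probability $O(1/N)$, and only touched users change state.

Let $\mathcal F_t$ be the history before super slot $t$. Le Cam's inequality [19] bounds the total variation distance between a sum of independent Bernoulli variables and the Poisson law of equal mean by the sum of the squared parameters. Hence, given $\mathcal F_t$, a class-$v$ queue moves by $+1$ and by $-1$ with probabilities
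$$\frac{a_v(\gamma(t))}N+O(N^{-2})\qquad\text{and}\qquad\mathbf 1_{Q_i>0}\Big(\frac{b_v(\gamma(t))}N+O(N^{-2})\Big).\tag{2}$$
Other moves have size at most $\tau$ and probability $O(N^{-2})$. Therefore
$$x(t+1)=x(t)+N^{-1}\mathcal G_tx(t)+N^{-2}\epsilon_t+\xi_t.\tag{3}$$
Here $\xi_t$ is a martingale difference, $|\epsilon_{t,v,n}|\le Cx_{v,(n-\tau)^+}(t)$, and for $n\ge1$
$$(\mathcal G_tx)_{v,n}=a_v(\gamma(t))(x_{v,n-1}-x_{v,n})-b_v(\gamma(t))(x_{v,n}-x_{v,n+1}).$$
The coordinates with $n=0$ do not move.

### A.2. A dissipation inequality

For the tail sequence $x=(x_n)_{n\ge0}$ of a law on $\mathbb Z_+$ with finite mean $W$, and for $0\le\omega<1$, define
$$\Lambda^\pm_\omega(x)=\frac1{1-\omega}\sum_{n\ge0}(x_{n+1}-\omega x_n)^\pm ,$$
where $(\cdot)^\pm$ are the positive and negative parts. Since $\omega x_n-x_{n+1}\le\omega(x_n-x_{n+1})$,
$$0\le\Lambda^-_\omega\le\frac\omega{1-\omega},\qquad\Lambda_\omega^+-\Lambda_\omega^-=W-\frac\omega{1-\omega}.\tag{4}$$

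**Lemma 4.** *Let such a tail sequence evolve by $\dot x_n=a(x_{n-1}-x_n)-b(x_n-x_{n+1})$ for $n\geq1$, with $x_0=1$ and bounded time-dependent rates $a,b\ge0$. Then, at almost every time,*
$$\dot\Lambda^+_\omega\le(a-bx_1)\mathbf 1_{x_1>\omega},\qquad\dot\Lambda^-_\omega\le-(a-bx_1)\mathbf 1_{x_1<\omega}.$$

*Proof.* The variables $y_n=x_{n+1}-\omega x_n$ satisfy
$$\dot y_n=ay_{n-1}+by_{n+1}-(a+b)y_n\quad(n\ge1),\qquad\dot y_0=-ay_0+by_1+(1-\omega)(a-bx_1).$$
Multiply the $n$th equation by $\mathbf 1_{y_n>0}$, bound $y_{n\pm1}\mathbf 1_{y_n>0}$ by $y_{n\pm1}^+$, and sum. Everything cancels except the last term of $\dot y_0$. The same argument for $-y$ gives the second inequality. ∎

A *potential* is a function
$$\Lambda(x)=\sum_v\Big(\int\Lambda_\omega^+(x_v)\,m_v^+(d\omega)+\int\Lambda_\omega^-(x_v)\,m_v^-(d\omega)\Big),$$
where the $m_v^\pm$ are finite measures with compact support in $[0,1)$. It is nonnegative and Lipschitz in $\ell^1$. Writing $|m_v^+|$ for total mass, (4) gives
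$$\Lambda=\sum_v|m_v^+|\,W_v+O(1).\tag{5}$$
Its *dissipation* at $y\in[0,1]^V$ is $D(y)=-\sum_vw_v(y)\varphi_v(y_v)$, where
$$w_v(y)=a_v(\Gamma(y))-b_v(\Gamma(y))y_v,\qquad\varphi_v(z)=m_v^+([0,z))-m_v^-((z,1)).$$
For a set $S$ of classes, put
$$\Phi_S(\gamma)=\sum_{v\in S}\beta_vp_v+\sum_{v\notin S}\frac{\beta_v\lambda_v}{g(\gamma)}\ \ge\ \Phi(\gamma).$$

**Lemma 5.** *(a) Let the channel be monotone. Suppose that $\Phi_S(\gamma)>\gamma$ on $[0,\gamma_1)$ and $\theta_v\le g(\gamma_1)$ for $v\notin S$. For $0<\gamma'<\gamma_1$, there is a bounded potential, involving only classes outside $S$, such that $D(y)\ge\mathbf 1_{\Gamma(y)<\gamma'}$ whenever $y_v=1$ for all $v\in S$.*

*(b) Under the hypotheses of Theorem 1, for each small $\delta>0$ there is a potential $\Lambda_\delta$ with $\Lambda_\delta(x^*)=0$ and $D(y)\ge\mathbf 1_{|\Gamma(y)-\gamma_*|>\delta}$ for all $y$.*

*Proof.* (a) Choose $0=\gamma^{(0)}<\dots<\gamma^{(J)}=\gamma'$ with $\gamma^{(j+1)}<\Phi_S(\gamma^{(j)})$. For $v\notin S$ and a small $\eta>0$, let $\omega_{v,j}=\theta_v/g(\gamma^{(j)})-\eta\in(0,1)$. The potential $\sum_{v\notin S}\Lambda^-_{\omega_{v,j}}(x_v)$ is bounded, and its dissipation is
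$$D_j(y)=\sum_{v\notin S}w_v(y)\mathbf 1_{y_v<\omega_{v,j}}.$$
Note that $w_v=p_v\ell\,(\theta_v-gy_v)$, with $\ell$ and $g$ evaluated at $\Gamma(y)$. If $\Gamma(y)\ge\gamma^{(j)}$, each term with $y_v<\omega_{v,j}$ is at least $p_vg(\gamma^{(j)})\eta$. If $\Gamma(y)<\gamma^{(j+1)}$ and $\eta$ is small enough, at least one such term is present. Hence
$$D_j\ge c\,\mathbf 1_{\Gamma<\gamma^{(j+1)}}-C\,\mathbf 1_{\Gamma<\gamma^{(j)}}.$$
With weights $c^{-1}(C/c)^{J-1-j}$, the right sides telescope to $\mathbf 1_{\Gamma<\gamma'}$.

(b) Assume (H2). Part (a), with $S=\emptyset$ and $\gamma_1=\gamma_*$, handles $\{\Gamma<\gamma_*-\delta\}$ using only levels $\omega\le\rho_v$.

On $(\gamma_*,\gamma_0]$ we have $\Phi(\gamma)<\gamma$. So choose $\gamma_0=\gamma^{(0)}>\dots>\gamma^{(J)}=\gamma_*+\delta$ with $\gamma^{(j+1)}>\Phi(\gamma^{(j)})$. Put $\omega_{v,j}=\theta_v/g(\gamma^{(j)})+\eta>\rho_v$, and sum $\Lambda^+_{\omega_{v,j}}(x_v)$ over those $v$ with $\omega_{v,j}<1$. For small $\eta$ we have $\sum_v\beta_vp_v\min(1,\omega_{v,j})\le\gamma^{(j+1)}$. As in (a), the dissipation is at least
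$$c\,\mathbf 1_{\Gamma>\gamma^{(j+1)}}-C\,\mathbf 1_{\Gamma>\gamma^{(j)}}.$$
Telescope again and add the two potentials. The sum vanishes at $x^*$, because $\Lambda_\omega^+(x_v^*)=0$ for $\omega\ge\rho_v$ and $\Lambda_\omega^-(x_v^*)=0$ for $\omega\le\rho_v$.

Now assume (H1). Let $m_v^-$ and $m_v^+$ have density $\beta_v/\rho_v$ on $[0,\rho_v]$ and $[\rho_v,1-\eta]$, respectively. First compute $D$ for $\eta=0$. Put $z_v=y_v/\rho_v$ and $\gamma=\Gamma(y)$. Under the probability weights $\beta_v\lambda_v/\lambda$, the mean of $z$ is $\gamma/\gamma_*$. Therefore
$$\frac{D(y)}{\ell(\gamma)}=\sum_v\beta_v\lambda_v\Big(\frac{g(\gamma)}{g(\gamma_*)}z_v-1\Big)(z_v-1)=\frac{\lambda g(\gamma)}{g(\gamma_*)}\operatorname{Var}(z)+(f(\gamma)-\lambda)\Big(\frac\gamma{\gamma_*}-1\Big).$$
By (H1) and $f'(\gamma_*)>0$, this is positive except at $y=\boldsymbol\rho$. Taking $\eta>0$ changes $D$ by $O(\eta)$, and only where some $y_v>1-\eta$. For small $\eta$, $D$ therefore remains continuous and positive away from $\boldsymbol\rho$. Multiply the potential by a large constant. ∎

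### A.3. Transfer to the finite network

We use the rescaled time $u=t/N$. The *shadow* started at time $0$ is the solution of
$$\frac{d\bar x}{du}=\mathcal G_{\lfloor Nu\rfloor}\bar x,\qquad \bar x(0)=x(0).$$
It is driven by the actual random load, so Lemma 4 applies to each of its sample paths. Write $\bar y=(\bar x_{v,1})_v$.

**Lemma 6.** *Uniformly in the initial state, the following hold w.o.p.*

*(i) $|x_{v,n}(\lfloor Nu\rfloor)-\bar x_{v,n}(u)|\le N^{-1/3}$ for all $v,n$ and $u\le h^6$.*

*(ii) The martingale part of every $Q_i$ is at most $h^{3/2}$ in absolute value for $u\le h^2$.*

*Proof.* Let $\mathcal M(t)=\sum_{j<t}\xi_j$. The number of touched users has bounded moments. So the $\ell^2$ norm of $\xi_t$ is $O(1/N)$ in every $L^m$. By (1) and Markov's inequality, w.o.p. $\|\mathcal M(t)\|_{\ell^\infty}\le N^{-2/5}$ for all $t\le Nh^6$.

By (3), the difference $z(t)=x(t)-\bar x(t/N)-\mathcal M(t)$ satisfies
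$$z(t+1)=(I+\mathcal G_t/N)z(t)+\mathcal G_t\mathcal M(t)/N+O(N^{-2})$$
in $\ell^\infty$. Since $I+\mathcal G_t/N$ is a contraction on $\ell^\infty$, (i) follows.

The martingales in (ii) have bounded increments and total conditional variance $O(h^2)$. By Freedman's inequality [20], each exceeds $h^{3/2}$ with probability at most $2e^{-ch}$. A union bound completes the proof. ∎

On the event (i), $|\gamma(\lfloor Nu\rfloor)-\Gamma(\bar y(u))|\le CN^{-1/3}$. Lemma 4 then gives, for each fixed potential and $0\le u_1\le u_2\le h^6$,
$$\Lambda(\bar x(u_2))+\int_{u_1}^{u_2}D(\bar y(u))\,du\le\Lambda(\bar x(u_1))+o(1).\tag{6}$$

## Appendix B. Proof of Theorem 1

### B.1. Stability

Choose $\delta$ so that $a_v-b_v\le-c$ on $[\gamma_*-2\delta,\gamma_*+2\delta]$ for all $v$. Start from any state and run for $Nh^2$ super slots. Primes denote final values. Let $Q_{\max}=\max_iQ_i$, and let $B$ be the rescaled time during which $|\Gamma(\bar y)-\gamma_*|>\delta$.

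Work on the event of Lemma 6. Apply (2) to each queue from the last time it is empty, or from time $0$ if it never is. This gives
$$Q_{\max}'\le(Q_{\max}-ch^2)^++C_1B+Ch^{3/2}.$$
By (2) and Lemma 6, the increment of $W_v$ differs by $O(h^{3/2})$ from that of the shadow, which is $\int(a_v-b_v\bar y_v)\,du$. So (5) and (6), applied to $\Lambda_\delta$, yield
$$\sum_v|m_v^+|(W_v'-W_v)\le-B+Ch^{3/2}.$$

Set $X=Q_{\max}+C_1\sum_v|m_v^+|W_v$, so that $Q_{\max}\le X\le CQ_{\max}$. The terms in $B$ cancel. For large $N$,
$$X'\le X-\min(Q_{\max},ch^2)+Ch^{3/2}\le\max(X-1,h^2).$$
The integer $Z=\lceil(X-h^2)^+\rceil$ thus satisfies $Z'\le(Z-1)^+$ except with a negligible probability $\eta_N$, uniformly in the state. Always $Z'\le(Z-1)^++N^2$. Hence, given the initial state,
$$\mathbb E[Z'^2]\le Z^2-Z+2\eta_NN^2Z+\eta_NN^4\le Z^2-\tfrac12Z+\eta_NN^4 .$$
The set $\{Z=0\}$ is finite, so Foster's criterion gives stability. The same drift inequality gives $\mathbb EZ\le2\eta_NN^4$ in steady state [21, Theorem 14.3.7]. Thus
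$$\mathbb E(Q_{\max}-h^2)^+\ \text{ is negligible.}\tag{7}$$
For the rest of this appendix the chain is stationary.

### B.2. Concentration of the load

We show that for each $\delta>0$,
$$|\gamma(t)-\gamma_*|\le3\delta\quad\text{w.o.p.}\tag{8}$$
Let $C_0$ bound the Lipschitz constant of $u\mapsto\Gamma(\bar y(u))$ for all shadows. Let $\delta'>0$ be small, depending on $\delta$. Split $[0,h^6]$ into $h^3$ intervals of length $h^3$. W.o.p., at each left endpoint $Q_{\max}\le h^2$ and the shadow started there satisfies Lemma 6(i).

Apply (6) to $\Lambda_{\delta'}$ and the shadow started at $0$. The time during which $|\Gamma(\bar y)-\gamma_*|>\delta'$ is $O(h^2)$. Any interval in which this distance exceeds $2\delta'$ contributes at least $\delta'/C_0$. So on some interval other than the last, the actual load stays within $3\delta'$ of $\gamma_*$.

Restart the shadow at the beginning of that interval. Throughout the interval, $\omega_-\le a_v/b_v\le\omega_+<1$, where $\omega_\pm=\rho_v\pm C\delta'$. The sequences $\omega_+^n$ and $\omega_-^n$ are a supersolution and a subsolution of the shadow equation. Consequently both $y_n=(\bar x_{v,n}-\omega_+^n)^+$ and $y_n=(\omega_-^n-\bar x_{v,n})^+$ satisfy
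$$y_0=0,\qquad \dot y_n\le a_vy_{n-1}+b_vy_{n+1}-(a_v+b_v)y_n .$$
With $z=\omega_+^{-1/2}$, the sum $\sum_nz^ny_n$ decays at rate at least $(z-1)(b_v/z-a_v)\ge c$. It starts below $Cz^{h^2}$. At the end of the interval, therefore, $\|\bar x-x^*\|_{\ell^1}\le C\delta'+o(1)$.

Choose $\delta'$ so small that this implies $\Lambda_\delta(\bar x)<\delta/(2C_0)$. By (6), the subsequent time in $[0,h^6]$ with $|\Gamma(\bar y)-\gamma_*|>\delta$ is less than $\delta/C_0$. This forces $|\Gamma(\bar y(h^6))-\gamma_*|\le2\delta$. Lemma 6(i) and stationarity give (8).

### B.3. Fluctuations

From now on $a_v,b_v$ denote their values at $\gamma_*$, so $\rho_v=a_v/b_v$. Put $\Delta_t=\gamma(t)-\gamma_*$ and $e(t)=x(t)-x^*$. We use the Hilbert norm
$$\|e\|^2=\sum_v\sum_{n\ge1}\rho_v^{-n/6}e_{v,n}^2,$$
with $e_{v,0}=0$, and write $\Gamma e=\sum_v\beta_vp_ve_{v,1}$. The linearization of the drift in (3) is the bounded operator
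$$Ae=\mathcal Le-\kappa\,(\Gamma e)\,d,$$
where
$$(\mathcal Le)_{v,n}=a_ve_{v,n-1}+b_ve_{v,n+1}-(a_v+b_v)e_{v,n},\qquad d_{v,n}=b_v(1-\rho_v)\rho_v^n,\qquad\kappa=\frac{g'(\gamma_*)}{g(\gamma_*)} .$$

**Lemma 7.** *For large $N$, $\|(I+A/N)^t\|\le Ce^{-ct/N}$ for all $t\geq 0$. Also $\|e^{uA}\|\le Ce^{-cu}$ for $u\ge0$.*

*Proof.* Since $A$ is bounded, it suffices to show that $\zeta-A$ is invertible when $\operatorname{Re}\zeta\ge0$. On class $v$,
$$\|\mathcal L+a_v+b_v\|\le a_v\rho_v^{-1/12}+b_v\rho_v^{1/12}<a_v+b_v,$$
so $\zeta-\mathcal L$ is invertible. As $A-\mathcal L$ has rank at most one, we need only check that $1+\kappa F(\zeta)\neq0$, where $F(\zeta)=\Gamma(\zeta-\mathcal L)^{-1}d$.

Apply Rouché's theorem on circles with radii in $(\rho_v,1)$. It shows that $b_vz^2-(a_v+b_v+\zeta)z+a_v$ has exactly one root $z_v$ with $|z_v|\le\rho_v$. For $\zeta\neq0$, substitution gives
$$((\zeta-\mathcal L)^{-1}d)_{v,n}=b_v(1-\rho_v)(\rho_v^n-z_v^n)/\zeta .$$
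Since $\zeta=b_v(\rho_v-z_v)(1-z_v)/z_v$, we obtain
$$F(\zeta)=\sum_v\beta_vp_v(1-\rho_v)\frac{z_v}{1-z_v},$$
which extends to $\zeta=0$ by continuity.

We have $\operatorname{Im}\zeta=(b_v-a_v/|z_v|^2)\operatorname{Im}z_v$, and the bracket is negative. If $\zeta$ is not real, all the $\operatorname{Im}z_v$ thus have the same strict sign, and $F(\zeta)$ is not real. If $\zeta\ge0$, then $0<z_v\le\rho_v$, so $0<F(\zeta)\le\gamma_*$. In that case $1+\kappa F(\zeta)>0$, because $1+\kappa\gamma_*=f'(\gamma_*)/g(\gamma_*)>0$. ∎

Let $T=2Nh^3$. For a small fixed $\delta$ and $-T\le t\le T$, define
$$G_t=\{Q_{\max}(-T)\le h^2,\ |\Delta_j|\le\delta\text{ for }-T\le j\le t\}.$$
By (7) and (8), $G_T$ holds w.o.p. Put $U_i(t)=\rho_i^{-Q_i(t)/12}$. On $G_t$, (2) gives
$$\mathbb E[U_i(t+1)^6\mid\mathcal F_t]\le(1-c/N)U_i(t)^6+C/N.$$
Iterating from $-T$, we get $\mathbb E[U_i(t)^6\mathbf 1_{G_t}]\le C$ for $0\le t\le T$.

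Moreover, $\|e(t+1)-e(t)\|\le(C/N)\sum_{i\text{ touched}}U_i(t)$. Expand the powers of this sum and use the independence of the touching events. For $0\le t\le T$ and every user $j$, this gives
$$\|\xi_t\mathbf 1_{G_t}\|_6\le\frac CN,\qquad\mathbb E\big[\|\xi_t\|^2\mathbf 1_{G_t}\mathbf 1_{j\text{ touched}}\big]\le\frac C{N^3}.\tag{9}$$

Taylor expansion of (3) yields $e(t+1)=(I+A/N)e(t)+R_t/N+\xi_t$, where $R_t$ is $\mathcal F_t$-measurable and
$$\|R_t\|\le C|\Delta_t|\,\|e(t)\|+C(1+\|e(t)\|)/N.$$
Define $\tilde e(0)=e(0)\mathbf 1_{G_0}$ and
$$\tilde e(t+1)=(I+A/N)\tilde e(t)+\mathbf 1_{G_t}(R_t/N+\xi_t).\tag{10}$$
Then $\tilde e(t)=e(t)$ on $G_t$. Also $\|\tilde e(0)\|_6\le C$, because $\|e\|\le(C/N)\sum_iU_i$. Lemma 7, (1) and (9) give
$$\|\tilde e(t)\|_6\le Ce^{-ct/N}+\frac C{\sqrt N}+\frac{C_2(\delta+1/N)}N\sum_{j<t}e^{-c(t-j)/N}\|\tilde e(j)\|_6,$$
with $c$ and $C_2$ independent of $\delta$. For small $\delta$, Gronwall's lemma applies. Since $|\Delta_t|\le C\|e(t)\|$, we conclude that for $T/2\le t\le T$,
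$$\|\tilde e(t)\|_6+\|\Delta_t\|_6\le CN^{-1/2},\qquad\|R_t\mathbf 1_{G_t}\|_2\le C/N.\tag{11}$$
Solving (10) from time $T/2$ now gives
$$\Big\|\tilde e(T)-\sum_{t=T/2}^{T-1}(I+A/N)^{T-1-t}\xi_t\mathbf 1_{G_t}\Big\|_2\le\frac CN,\qquad\|\mathbb E\tilde e(T)\|\le\frac CN.\tag{12}$$

### B.4. The load as seen from $k$ queues

Part (a) is trivial for $k>\varepsilon N$. So assume $k\le\varepsilon N$, where $\varepsilon$ is a small constant.

**Lemma 8.** $\ \mathbb E\big(\mathbb E[\Delta_0\mid Q_K(0)]\big)^2\le Ck/N^2$.

*Proof.* Let $H_t$ be the event that some user in $K$ is touched in super slot $t$. Then $\mathbb P(H_t)\le Ck/N\le\frac12$. Let $\Theta_t$ be the number of transmitters outside $K$, capped at $M$.

Write $\Psi(\gamma)$ for the law of a Poisson$(\gamma)$ variable capped at $M$, and put
$$\alpha=N^{-1}\sum_{i\in K}p_i\mathbf 1_{Q_i(t)>0}\le\gamma_*/2.$$
By Le Cam's inequality,
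$$\mathbb P(\Theta_t=\cdot\mid\mathcal F_t)=\Psi(\gamma_*-\alpha)+\Delta_t\Psi'(\gamma_*-\alpha)+O(\Delta_t^2+1/N).\tag{13}$$
All $M+1$ entries of $\Psi(\gamma_*-\alpha)$ are at least $c$.

Consider an observer who knows $Q_K(T/2)$. In each super slot from $T/2$ on, the observer sees the coins of $K$, the set of users in $K$ that are decoded, and, only on $H_t$, the value $\Theta_t$. Let $\mathcal O_t\subset\mathcal F_t$ be the information gathered before super slot $t$. It determines $Q_K(t)$. By (10), $\hat e(t)=\mathbb E[\tilde e(t)\mid\mathcal O_t]$ satisfies
$$\hat e(t+1)=(I+A/N)\hat e(t)+N^{-1}\mathbb E[R_t\mathbf 1_{G_t}\mid\mathcal O_t]+\iota_t,$$
where $\iota_t=\mathbb E[\tilde e(t+1)\mid\mathcal O_{t+1}]-\mathbb E[\tilde e(t+1)\mid\mathcal O_t]$ is a martingale difference.

We claim that $\mathbb E\|\iota_t\|^2\le Ck/N^3$. Write $\tilde e(t+1)=Y+\xi$, where $\xi=\xi_t\mathbf 1_{G_t}$. Then $Y$ is $\mathcal F_t$-measurable and $\|Y\|_4\le CN^{-1/2}$.

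*The contribution of $\xi$.* By (9), $\mathbb E[\|\xi\|^2\mathbf 1_{H_t}]\le Ck/N^3$. Off $H_t$ there is only one possible observation, and there
$$\mathbb E[\xi\mid\mathcal O_{t+1}]=-\,\mathbb E[\xi\mathbf 1_{H_t}\mid\mathcal O_t]/\mathbb P(H_t^c).$$
Jensen's inequality gives $\mathbb E\|\mathbb E[\xi\mid\mathcal O_{t+1}]\|^2\le Ck/N^3$.

*The contribution of $Y$.* The coins of $K$ are independent of $(\mathcal F_t,\Theta_t)$. Given all of these, the law of the decoded set in $K$ depends only on the coins, $Q_K(t)$ and $\Theta_t$. So $\mathbb E[Y\mid\mathcal O_{t+1}]$ equals $\mathbb E[Y\mid\mathcal O_t]$ off $H_t$, and equals $\mathbb E[Y\mid\mathcal O_t,\Theta_t]$ on $H_t$.

Put $P_l=\mathbb P(\Theta_t=l\mid\mathcal F_t)$ and $\eta_t=\mathbb E[\Delta_t^2\mid\mathcal O_t]+N^{-2}$. Given $\mathcal O_t$, the variance of $\mathbb E[Y\mid\mathcal O_t,\Theta_t]$ is
$$\sum_l\frac{\|\operatorname{Cov}(Y,P_l\mid\mathcal O_t)\|^2}{\mathbb E[P_l\mid\mathcal O_t]}\le C\eta_t\,\mathbb E[\|Y\|^2\mid\mathcal O_t].$$
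If $\eta_t$ is below a small constant, this inequality follows from (13) and Cauchy–Schwarz, since the denominators are bounded below. Otherwise it holds because the left side is at most $\mathbb E[\|Y\|^2\mid\mathcal O_t]$. By (11), the right side has mean $O(N^{-2})$. Multiplying by $\mathbb P(H_t)$ proves the claim.

Lemma 7, (11) and the orthogonality of martingale differences now give
$$\mathbb E\|\hat e(T)\|^2\le C/N^2+CN\cdot k/N^3 .$$
Finally, $\Delta_T-\Gamma\tilde e(T)$ is negligible in $L^2$, and $Q_K(T)$ is $\mathcal O_T$-measurable. Jensen's inequality and stationarity finish the proof. ∎

### B.5. Proof of (a)

Write $\nu=\nu_K$ and $\pi=\pi_K$. Let $P(q,\cdot)$ be the law of $Q_K(1)$ given $Q_K(0)=q$, so that $\nu P=\nu$.

Define a reference kernel $P^\circ$ by the following super slot. Every user of $K$ transmits with its usual probability, sending a dummy packet if it is empty. The users outside $K$ are replaced by an independent Poisson number of transmitters with mean $\gamma_*-N^{-1}\sum_{i\in K}p_i$. Each queue moves from $q_i$ to $(q_i-S_i)^++A_i$, where $S_i$ indicates decoding and $A_i$ counts arrivals. The law of $(A_i,S_i)_{i\in K}$ does not depend on $q$.

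*Step 1: entropy.* Both $P(q,\cdot)$ and $P^\circ(q,\cdot)$ arise by applying the same randomized map to two independent inputs. The first input consists of the arrival coins of $K$ and the transmission coins of its nonempty users. It has the same law for both kernels. The second is the number of all other transmitters, capped at $M$. It matters only if the first input contains a head.

Under $P^\circ$, the second input has law $\Psi(\gamma_*-\alpha)+O(1/N)$. Under $P$, its law is the conditional mean of (13) given $Q_K=q$. Relative entropy decreases under a randomized map and is bounded by the $\chi^2$-divergence. Therefore
$$\mathrm{KL}\big(P(q,\cdot)\,\|\,P^\circ(q,\cdot)\big)\le\frac{Ck}N\Big(|\mathbb E[\Delta_0\mid q]|+\mathbb E[\Delta_0^2\mid q]+\frac1N\Big)^2.$$
By Lemma 8 and (11), the $\nu$-average of this bound is at most $Ck^2/N^3$.

If $\phi$ is bounded away from $0$ and $\infty$, the variational formula for relative entropy gives $P\log\phi\le\mathrm{KL}+\log P^\circ\phi$. Average this and use $\nu P=\nu$ to get
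$$1-\mathbb E_\nu\frac{P^\circ\phi}\phi\le\mathbb E_\nu\log\frac\phi{P^\circ\phi}\le\frac{Ck^2}{N^3}.$$
Let $\psi=\sqrt{\nu/\pi}$, and take $\phi$ to be $\psi$ truncated to $[\eta,1/\eta]$. With inner products and norms in $L^2(\pi)$,
$$\mathbb E_\nu[P^\circ\phi/\phi]\le\langle\psi,P^\circ\phi\rangle+\nu(\psi>1/\eta).$$
Shifts are bounded operators on $L^2(\pi)$, hence so is $P^\circ$. Letting $\eta\to0$ gives
$$1-\langle\psi,P^\circ\psi\rangle\le Ck^2/N^3.\tag{14}$$

*Step 2: a lower bound for this quadratic form.* Let $\psi=\sum_{U\subset K}\psi_U$ be the orthogonal Hoeffding decomposition. Here $\psi_U$ depends only on the coordinates in $U$ and has mean zero in each of them. Put
$$z_n^2=\sum_{|U|=n}\|\psi_U\|^2,\qquad\mathcal E=\sum_nnz_n^2,$$
and note that $\sum_nz_n^2=1$.

Let $\mathcal T_i$ be composition with the random map $q_i\mapsto(q_i-S_i)^++A_i$. Then
$$P^\circ=I+\sum_{\emptyset\ne S\subset K}\mathcal B_S,\qquad\mathcal B_S=\mathbb E\prod_{i\in S}(\mathcal T_i-I).$$
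We have $\|\mathcal T_i\|\le C$, and $\mathcal T_i=I$ unless $i$ is touched. Hence $\|\mathcal B_S\|\le(C/N)^{|S|}$.

The operator $N\mathcal B_{\{i\}}$ is the $M/M/1$ generator with rates $a_i,b_i$, plus an operator of norm $O(1/N)$ that annihilates functions not depending on $q_i$. That generator is self-adjoint with spectral gap $(\sqrt{b_i}-\sqrt{a_i})^2$. Consequently
$$-\sum_{i\in K}\langle\psi,\mathcal B_{\{i\}}\psi\rangle\ge\frac{c\,\mathcal E}N-\frac{C\sqrt{k\mathcal E}}{N^2}.$$

Now let $|S|\ge2$. The product $\langle\psi_{U'},\mathcal B_S\psi_U\rangle$ vanishes unless $S\subset U$ and $U\setminus S\subset U'\subset U$. Group the remaining terms by
$$n=|U|,\qquad j=|U\setminus U'|,\qquad m=|S\cap U'|,$$
so that $|S|=j+m$. Given $U$ and $U'$, there are at most $n^m$ choices of $S$. Each $U'$ lies in at most $k^j$ sets $U$, and each $U$ contains at most $n^j$ sets $U'$. By Cauchy–Schwarz,
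$$\sum_{|S|\ge2}|\langle\psi,\mathcal B_S\psi\rangle|\le\sum_{j+m\ge2}\Big(\frac CN\Big)^{j+m}\sum_nn^m(kn)^{j/2}z_{n-j}z_n .$$
Since $n\le k$ and $j+m\ge2$, we have $n^m(kn)^{j/2}\le k^{j+m-1}n$. Also $\sum_nnz_{n-j}z_n\le\sqrt{\mathcal E(\mathcal E+j)}$. For small $\varepsilon$, the whole sum is therefore at most $CkN^{-2}(\mathcal E+\sqrt{\mathcal E})$.

Combining the two estimates, and reducing $\varepsilon$ if necessary,
$$1-\langle\psi,P^\circ\psi\rangle\ge\frac{c\,\mathcal E}{2N}-\frac{Ck^2}{N^3}.$$
With (14), this gives $\mathcal E\le Ck^2/N^2$. Since $0\le\mathbb E_\pi\psi\le1$,
$$\|\psi-1\|^2=2(1-\mathbb E_\pi\psi)\le2\operatorname{Var}_\pi\psi\le2\mathcal E.$$
Finally, $\|\nu-\pi\|_{\rm TV}\le\frac12\|\psi-1\|\,\|\psi+1\|\le\|\psi-1\|$. This proves (a).

### B.6. Proof of (b) and (c)

Users of one class are exchangeable. Packets that arrive within the current super slot contribute $O(1/N)$ to a user's mean backlog. The backlog of a class-$v$ user, averaged over slots, is therefore
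$$\frac{\mathbb E[W_v\,\ell(\gamma)]}{\mathbb E\,\ell(\gamma)}+O(1/N).$$
On $G_T$, the quantity $W_v(T)-\rho_v/(1-\rho_v)$ is a bounded linear functional of $\tilde e(T)$. The contribution of $G_T^c$ is negligible by (7). So (11) and (12) give
$$\mathbb EW_v=\frac{\rho_v}{1-\rho_v}+O(1/N),\qquad\operatorname{Cov}(W_v,\ell(\gamma))=O(1/N).$$
Little's law with arrival rate $\lambda_v/N$ gives the total delay. Replacing $W_v$ by $x_{v,1}$ gives the service delay.

For (c), fix $k$. By (2), the conditional one-step law of $Q_K$ is within $O(|\Delta_t|/N+N^{-2})$ of that of independent birth-death chains with step probabilities $a_i/N$ and $b_i/N$. By (a) and (11), $Q_K$ can be coupled with stationary chains of this kind over $O(N)$ super slots, with failure probability $O(N^{-1/2})$. By (1) and (11), the first $\lfloor Nu\rfloor$ super slots occupy $Nu\,\ell(\gamma_*)+o(N)$ slots, in probability and uniformly for bounded $u$. The limiting rates are thus $a_v/\ell(\gamma_*)=\lambda_v$ and $b_v/\ell(\gamma_*)=\mu_v$. ∎

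## Appendix C. Proof of Theorem 2

**Lemma 9.** *For a regular channel, $\alpha\ge0$ and $\lambda'>0$, the function $(\gamma-\alpha)g(\gamma)-\lambda'$ has at most two positive zeros, counted with multiplicity.*

*Proof.* Multiply by $e^\gamma\ell(\gamma)$. The resulting entire function has a negative constant term. For $n\ge1$, its coefficient of $\gamma^n/n!$ is
$$nr_n-\alpha r_{n+1}-\lambda'\tau.$$
These numbers are nondecreasing for $1\le n\le M-1$ and negative for $n>M$. So the coefficients change sign at most twice. By Descartes' rule for power series [22, Part V], the number of positive zeros is at most the number of sign changes. ∎

*Proof of (a).* Let $\gamma_*$ be the largest fixed point of $\Phi$. Since $g(\gamma_*)>\theta$, we have $\Phi=\lambda/g$ near $\gamma_*$, and so $f(\gamma_*)=\lambda$.

To the right of $\gamma_*$ we have $\Phi(\gamma)<\gamma$. Hence $f>\lambda$ just to the right of $\gamma_*$. As $f$ tends to zero at infinity, $f=\lambda$ has a larger root. By Lemma 9, $\gamma_*$ is the smallest root and is simple, so $f'(\gamma_*)>0$. A smaller fixed point of $\Phi$ would also solve $f=\lambda$, which is impossible. Thus (H2) holds.

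*Proof of (b).* The map $\Phi$ for $c\boldsymbol\lambda$ has a fixed point $\hat\gamma$ with $g(\hat\gamma)\le c\theta$. Return to the vector $\boldsymbol\lambda$. If $c\theta_v<g(\hat\gamma)$ for some $v$, then $\Phi(\hat\gamma)>\hat\gamma$. Otherwise $\hat\gamma=\gamma_0$ and $\theta_v>g(\gamma_0)$ for all $v$, and we decrease $\hat\gamma$ slightly. In both cases
$$\Phi(\hat\gamma)>\hat\gamma,\qquad g(\hat\gamma)<\theta .$$

Let $\gamma_1$ be the first fixed point of $\Phi$ above $\hat\gamma$, and let $S=\{v:\theta_v>g(\gamma_1)\}$. This set is nonempty, and $\Phi_S(\gamma_1)=\gamma_1$. Also $\Phi_S(\gamma)>\gamma$ at $0$ and on $[\hat\gamma,\gamma_1)$.

The last inequality holds on all of $[0,\gamma_1)$. This is immediate if $S$ contains every class. Otherwise, a failure would give three zeros, counted with multiplicity, in Lemma 9 with $\alpha=\sum_{v\in S}\beta_vp_v$ and $\lambda'=\sum_{v\notin S}\beta_v\lambda_v$.

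Choose $\gamma'<\gamma_1$ with $g(\gamma')<\min_{v\in S}\theta_v$, and take the bounded potential of Lemma 5(a). Let $Y$ be the shortest queue in the classes of $S$. If $Y>Nh^2$, these queues stay nonempty for the next $Nh^2$ super slots. On that window, (6) holds w.o.p. with $\bar y_v$ replaced by $1$ for $v\in S$.

Since the potential is bounded, the load is at least $\gamma'-o(1)$ except during rescaled time $O(1)$. At such loads $a_v(\gamma)-b_v(\gamma)$ is bounded below by a positive constant for $v\in S$. By (2) and Lemma 6(ii), w.o.p. $Y$ increases by at least $1$ over the window. It never decreases by more than $Nh^2$.

So, while it exceeds $Nh^2$, the sampled process $Y$ dominates a random walk with bounded steps and positive drift. From a high enough initial state, it tends to infinity with positive probability. The irreducible chain $Q$ is therefore transient. ∎

## Appendix D. Proof of Theorem 3

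*The noise covariance.* By (11), the fractions of class-$v$ users with exactly $n-1$ and exactly $n$ packets tend to $d_{v,n}/a_v$ and $d_{v,n}/b_v$. Given the state, two distinct users $i,j$ make the following joint moves, where a user that moves down must be nonempty. The error in each probability is $O(N^{-3})$.

- Both move up with probability $\lambda_i\lambda_j\ell_2(\gamma)/N^2$.
- User $i$ moves up and user $j$ moves down with probability $\tau\lambda_ip_js(\gamma)/N^2$.
- Both move down with probability $p_ip_js_2(\gamma)/N^2$.

Other joint moves have probability $O(N^{-3})$. Together with (2), this shows that the covariance matrix of $N\xi_t\mathbf 1_{G_t}$ converges entrywise, uniformly in $0\le t\le T$, to
$$\Xi=\operatorname{diag}\Big(\frac{2d_{v,n}}{\beta_v}\Big)+\Big(\frac{\ell_2}{\ell^2}-\frac{2\tau}\ell+\frac{s_2}{s^2}\Big)dd^{\mathsf T}.$$
By (9), these covariances are uniformly bounded as forms on the Hilbert space. So (12), Lemma 7 and dominated convergence give, entrywise,
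$$N\,\mathbb E[ee^{\mathsf T}]\to\Sigma=\int_0^\infty e^{uA}\,\Xi\,e^{uA^{\mathsf T}}du .$$

*The pair correlation.* Let $\Sigma_0$ be block diagonal, with class-$v$ entries $(\rho_v^{\max(m,n)}-\rho_v^{m+n})/\beta_v$. Stationarity of a single $M/M/1$ queue gives
$$\mathcal L\Sigma_0+\Sigma_0\mathcal L^{\mathsf T}=-\operatorname{diag}(2d_{v,n}/\beta_v).$$
Direct calculation gives $\Gamma\Sigma_0=d^{\mathsf T}/s$. Hence $\Xi=-(A\Sigma_0+\Sigma_0A^{\mathsf T})+\sigma dd^{\mathsf T}$. Integrating, the diagonal entry of $\Sigma$ at $(v,1)$ is
$$\frac{\rho_v(1-\rho_v)}{\beta_v}+\sigma J_v,\qquad J_v=\int_0^\infty\big(e^{uA}d\big)_{v,1}^2\,du.\tag{15}$$
We have $J_v>0$ because $d_{v,1}>0$. Put $Y_i=\mathbf 1_{Q_i>0}-\rho_v$. By exchangeability,
$$\mathbb Ee_{v,1}^2=N_v^{-1}\mathbb EY_i^2+(1-N_v^{-1})\,\mathbb EY_iY_j.$$
Comparing with (15) gives $N\,\mathbb EY_iY_j\to\sigma J_v$.

*The lower bound.* Let $\sigma\neq0$. For $k$ below any fixed $k_0$, the bounded test function $Y_iY_j$ suffices. For larger $k$, put $Y=k^{-1/2}\sum_{i\in K}Y_i$. If $k_0$ is large enough,
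$$|\mathbb E_\nu Y^2-\mathbb E_\pi Y^2|=|(k-1)\mathbb EY_iY_j+O(1/N)|\ge c_0k/N$$
for some $c_0>0$.

Given $x_{v,1}$, the variables $Y_i$, $i\in K$, form a sample without replacement with mean $e_{v,1}$. Hoeffding's inequality [23] and (11) give $\mathbb E_\nu Y^6\le C$. Also $\mathbb E_\pi Y^6\le C$. For $\phi=(Y^2-R)^+$, Theorem 1(a) therefore gives
$$|\mathbb E_\nu\phi-\mathbb E_\pi\phi|\le\|\sqrt\nu-\sqrt\pi\|_{\ell^2}\big(\|\phi\|_{L^2(\nu)}+\|\phi\|_{L^2(\pi)}\big)\le\frac{Ck}{N\sqrt R}.$$
For a large constant $R$, the means of $\min(Y^2,R)$ under $\nu$ and $\pi$ differ by at least $c_0k/(2N)$. Hence $\|\nu-\pi\|_{\rm TV}\ge c_0k/(2RN)$.

*The sign of $\sigma$.* We always have $\ell'=\tau-\ell$. For an all-or-nothing channel, $s'=s_2-s$. Substituting,
$$\sigma=\Big(\frac{\ell_2}{\ell^2}-1\Big)+\Big(\frac{2\tau}\ell-1\Big)\Big(\frac1s-1\Big)-\frac{s'}{s^2}.$$
The first term is nonnegative. The second is positive because $\ell\le\tau$ and $s<1$. The third is nonnegative when the channel is monotone. ∎

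## References

[1] S. Ashrafi, C. Feng and S. Roy, "Performance analysis of CSMA with multi-packet reception: The inhomogeneous case," arXiv:1609.02300, 2016.

[2] S. Ashrafi, *Random Access over Multi-Packet Reception Channels: A Mean-Field Approach*, Ph.D. thesis, University of Washington, 2016.

[3] C. Bordenave, D. McDonald and A. Proutiere, "Asymptotic stability region of slotted Aloha," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[4] F. Cecchi, S. C. Borst, J. S. H. van Leeuwaarden and P. A. Whiting, "Mean-field limits for large-scale random-access networks," arXiv:1611.09723.

[5] L. Ying, "On the rate of convergence of mean-field models: Stein's method meets the perturbation theory," arXiv:1510.00761.

[6] N. Gast, "Expected values estimated via mean-field approximation are $1/N$-accurate," *Proc. ACM Meas. Anal. Comput. Syst.*, vol. 1, 2017.

[7] S. Allmeier and N. Gast, "Bias and refinement of multiscale mean field models," arXiv:2211.11382.

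[8] L. Ying, "Steady-state approximation error of heterogeneous mean-field models," arXiv:2606.09022.

[9] D. Lacker, "Hierarchies, entropy, and quantitative propagation of chaos for mean field diffusions," *Probab. Math. Phys.*, vol. 4, 2023.

[10] D. Lacker and L. Le Flem, "Sharp uniform-in-time propagation of chaos," arXiv:2205.12047.

[11] Z. Ren and S. Wang, "Size of chaos for Gibbs measures of mean field interacting diffusions," arXiv:2411.14236.

[12] M. Arnese and D. Lacker, "Sharp propagation of chaos for mean field Langevin dynamics, control, and games," arXiv:2603.10988.

[13] J. Jalowy, M. Löwe and S. Terveer, "The speed of convergence for propagation of chaos in the mean-field Ising model," arXiv:2611.17911.

[14] R. R. Rao and A. Ephremides, "On the stability of interacting queues in a multiple-access system," *IEEE Trans. Inf. Theory*, vol. 34, 1988.

[15] M. D. Donsker and S. R. S. Varadhan, "Asymptotic evaluation of certain Markov process expectations for large time, I," *Comm. Pure Appl. Math.*, vol. 28, 1975.

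[16] B. Efron and C. Stein, "The jackknife estimate of variance," *Ann. Statist.*, vol. 9, 1981.

[17] S. N. Kruzhkov, "First order quasilinear equations in several independent variables," *Math. USSR Sb.*, vol. 10, 1970.

[18] D. L. Burkholder, "Sharp inequalities for martingales and stochastic integrals," *Astérisque*, vol. 157–158, 1988.

[19] L. Le Cam, "An approximation theorem for the Poisson binomial distribution," *Pacific J. Math.*, vol. 10, 1960.

[20] D. A. Freedman, "On tail probabilities for martingales," *Ann. Probab.*, vol. 3, 1975.

[21] S. P. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability*, Springer, 1993.

[22] G. Pólya and G. Szegő, *Problems and Theorems in Analysis II*, Springer, 1976.

[23] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.
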